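\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{rem}[thrm]{Remark}

\newcommand{\wmax}{w^{\max}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\winit}{w_{\text{in}}}
\newcommand{\wfin}{w_{\text{fin}}}

\title{\LARGE\bf Speed planning under travel time and energy consumption objectives: a polynomial-time algorithm without hidden convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose the speed of a vehicle on a given path so as to minimize a weighted sum of travel time and energy consumption. The power limit makes this problem non-convex. Consolini, Laurini and Locatelli showed that it reduces to a convex problem if, on the slopes of the road, the vehicle can accelerate at one reference speed and decelerate at another. We prove that the problem is tractable without these conditions. A deterministic algorithm returns a feasible profile within $\varepsilon$ of the global optimum, with a number of real-number operations polynomial in the number of discretization points, in the ratio between the largest and the smallest force limit, and in the logarithms of $1/\varepsilon$ and of the magnitude of the data. No convex reformulation can cover the same instances, since we show that the optimal set can be disconnected. We also prove that the known convex relaxation is exact under a weaker condition, which applies to general traction and braking curves and is necessary under full regeneration.
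\end{abstract}

\section{Introduction}
This paper concerns a road vehicle that has to cover a fixed path quickly and with little energy. We use the discretized model of Consolini, Laurini and Locatelli~\cite{CLL}, in which the path is sampled at $n\ge3$ points with spacing $h$. The notation is as follows:
\begin{itemize}
\item $w_i$ is half the squared speed at point $i$, and $\tau(w)=(2w)^{-1/2}$ is the time per unit length, with $\tau(0)=+\infty$;
\item $M$ is the mass, $\gamma\ge0$ the normalized drag coefficient, $c$ the rolling resistance coefficient and $g$ the gravitational acceleration;
\item $\alpha_i\in(-\pi/2,\pi/2)$ is the slope of step $i$, and $d_i=g(\sin\alpha_i+c\cos\alpha_i)$;
\item $\eta\in[0,1]$ is the recovered fraction of the braking energy, and $\lambda\ge0$ is the weight of energy.
\end{itemize}
The force per unit mass applied at step $i$ is $f_i=(w_{i+1}-w_i)/h+\gamma w_i+d_i$. Omitting the constant $h\tau(w_1)$, the problem reads
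\begin{equation}\label{eq:orig}
\begin{aligned}
\min_w\ \ &h\lambda M\sum_{i=1}^{n-1}\max\{\eta f_i,f_i\}+h\sum_{i=2}^{n-1}\tau(w_i)\\
\text{s.t.}\ \ &-b_i(w_i)\le f_i\le\beta_i(w_i),&& i\in\{1,\dots,n-1\},\\
&\wmin_i\le w_i\le\wmax_i,&& i\in\{1,\dots,n\}.
\end{aligned}
\end{equation}
Here $\wmin\ge0$, and the bounds fix $w_1=\winit$ and $w_n=\wfin$. We call \emph{standard model} the case treated in~\cite{CLL}:
\begin{equation}\label{eq:standard}
\beta_i(w)=\min\{g\mu\cos\alpha_i,\ p\,\tau(w)\},\qquad b_i(w)=g\mu\cos\alpha_i,
\end{equation}
where $\mu$ is the friction coefficient and $p=P_{\max}/M$ is the maximum power per unit mass.

Coasting, full traction and full braking are described by the maps
\[
C_i(w)=aw-hd_i,\qquad U_i=C_i+h\beta_i,\qquad L_i=C_i-hb_i,
\]
where $a=1-h\gamma$. The feasible region is
\[
X=\{w\mid \wmin\le w\le\wmax,\ \ L_i(w_i)\le w_{i+1}\le U_i(w_i)\text{ for all }i<n\}.
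\]
Set $\kappa=(1-\eta)\lambda M$ and
\[
\varphi(w)=h\tau(w)+h\eta\lambda M\gamma w,\qquad \psi_i(w,x)=\kappa\max\{x-C_i(w),0\}.
\]
We have $\max\{\eta f,f\}=\eta f+(1-\eta)\max\{f,0\}$, and $\sum_if_i-\gamma\sum_iw_i$ is constant. Hence, up to an additive constant, \eqref{eq:orig} is the problem
\begin{equation}\label{eq:P}
\min_{w\in X}F(w),\qquad F(w)=\sum_{i=2}^{n-1}\varphi(w_i)+\sum_{i=1}^{n-1}\psi_i(w_i,w_{i+1}).
\end{equation}
The function $F$ is strictly convex in $w_2,\dots,w_{n-1}$, but $X$ need not be convex.

\subsection{Literature Review}
\subsubsection{Convex reformulations}
The closest work is~\cite{CLL}. For the standard model and small $h$, it shows that $X$ is a lattice, with least element $y$ and greatest element $z$. Its main result, Theorem~4.5, states that $X$ can be replaced by the box $[y,z]$. This needs Assumption~4.3 of that paper, which requires that the vehicle can accelerate at a reference speed $w^+$ wherever $w^+\le z_i$, that it can decelerate at a second reference speed $w^-$, and that $h\gamma(1+\lambda P_{\max})<1$. The paper derives an $O(n^2)$ approximate algorithm from this reformulation and asks for an extension to more general force limits.

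Ardizzoni et al.~\cite{A1} gave a second-order cone relaxation that is exact under assumptions on the data, and they combined convex relaxation with bound tightening in~\cite{A2}. Exact relaxations of related train and vehicle models appear in~\cite{Lu,Moehle,Heuts}. Convex chain problems such as the box relaxation also admit specialized dynamic programming (DP) algorithms~\cite{KPR,YCL}.

\subsubsection{Methods that do not rely on convexity}
Optimal train control treats steep gradients through the maximum principle and obtains uniqueness results for a prescribed journey time~\cite{Khm,Alb}. These results concern a different, continuous model and do not bound the complexity of~\eqref{eq:P}. One can also discretize the speeds and apply DP, or use general methods for continuous submodular minimization~\cite{Bach,ALS}. The resulting bounds are polynomial in $1/\varepsilon$, whereas convex programming gives a polynomial dependence on $\log(1/\varepsilon)$. We know of no earlier bound of the second kind for~\eqref{eq:P} outside the cases in which a convex relaxation is exact.

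\subsection{Statement of contribution}
For the standard model, we keep only the step size condition under which the lattice property is proved in~\cite{CLL}. Our results are the following.
\begin{itemize}
\item The main result, Theorem~\ref{thm:main}, gives polynomial-time global optimization with no part of Assumption~4.3 of~\cite{CLL}. A feasible $\varepsilon$-optimal profile is computed with a number of operations polynomial in $n$, $R$ and $\log(H/\varepsilon)$. Here $R$ is the ratio between the largest and the smallest force limit, and $H$ bounds the magnitude of the data. For the car and road surface used in the experiments of~\cite{CLL}, $R<5$ whenever all $|\alpha_i|\le75^\circ$.
\item Theorem~\ref{thm:counter} shows that this cannot be achieved by a better convex reformulation. The optimal set of the standard model can be disconnected, however small $h$ is.
\item Theorem~\ref{thm:box} proves exactness of the box relaxation under a weaker hypothesis than that of~\cite{CLL}, and this hypothesis is necessary when $\eta=1$. Like Theorem~\ref{thm:main}, it allows general traction and braking curves, as asked in~\cite{CLL}.
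\end{itemize}
The main new step is Proposition~\ref{prop:approx}. It says that the value functions are exponentially close to piecewise polynomials with polynomially many pieces, although there are exponentially many sequences of traction, coasting and braking phases. We borrow several tools: interval propagation~\cite{Pham}, Topkis' monotonicity argument~\cite{Topkis}, bounded distortion estimates from one-dimensional dynamics~\cite{dMvS}, adaptive piecewise Chebyshev interpolation~\cite{PPT}, and a decision procedure for the reals~\cite{Ren}.

\subsection{Outline of the paper}
Section~\ref{sec:bounds} states the assumptions and computes the tightest speed bounds. Section~\ref{sec:box} treats the box relaxation, and Section~\ref{sec:counter} constructs instances with no convex reformulation. Section~\ref{sec:prop} studies optimal solutions and value functions. Section~\ref{sec:dp} presents the algorithm and proves the main theorem, and Section~\ref{sec:concl} concludes. Two analytic estimates are proved in the appendices.

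\section{Bound tightening and feasibility}\label{sec:bounds}
Let $W=\max_i\wmax_i$. The following assumption is in force throughout.

\begin{assumption}\label{ass:step}
We have $a>0$, and the functions $\beta_i,b_i:[0,W]\to(0,\infty)$ are Lipschitz with constant $a/h$.
\end{assumption}

It makes $L_i$ and $U_i$ non-decreasing and $2$-Lipschitz. In the standard model it follows from Assumption~2.1 of~\cite{CLL}, which reads $a\ge hp|\tau'(\hat w_i)|$, where $p\tau(\hat w_i)=g\mu\cos\alpha_i$. The algorithmic statements also need a finite description of the force limits.

\begin{assumption}\label{ass:form}
For a fixed integer $q\ge2$, each $\beta_i$ and each $b_i$ consists of at most $q$ pieces, and each piece is a linear combination of the powers $w^{k/2}$, $k\in\{-q,\dots,q\}$.
\end{assumption}

The standard model always satisfies this with $q=2$. An \emph{operation} is an arithmetic operation or comparison on real numbers, or the solution of a univariate polynomial equation of degree at most $2q$. Such equations already arise in the bound tightening of~\cite{CLL}.

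Let $f_{\min}$ and $f_{\max}$ be the least and the greatest value of all the $\beta_i,b_i$ on $[0,W]$, and let
\[
R=f_{\max}/f_{\min}.
\]
The next lemma is essentially known~\cite{CLL,Pham}.

\begin{lem}\label{lem:bounds}
If $X\neq\varnothing$, then each set $I_i=\{w_i\mid w\in X\}$ is an interval $[y_i,z_i]$ of length at most $2nhf_{\max}$, and $y,z\in X$. Moreover,
\[
\Gamma_i(w)=[L_i(w),U_i(w)]\cap I_{i+1}
\]
is non-empty for all $w\in I_i$. Under Assumption~\ref{ass:form}, $O(n)$ operations either compute $y,z$ or show that $X=\varnothing$.
\end{lem}
\begin{proof}
By continuity and monotonicity, the values reachable in one step from $[s,t]$ form the interval $[L_i(s),U_i(t)]$. So the values reachable from $\winit$ within the speed bounds are given by $A_1=\{\winit\}$ and
\[
A_{i+1}=[L_i(\min A_i),U_i(\max A_i)]\cap[\wmin_{i+1},\wmax_{i+1}].
\]
We have $X\ne\varnothing$ exactly when all these sets are non-empty. In that case $I_n=A_n$, and by backward induction
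\[
I_i=\{w\in A_i\mid U_i(w)\ge y_{i+1},\ L_i(w)\le z_{i+1}\}
\]
is a compact interval on which $\Gamma_i\neq\varnothing$. Each of these steps takes $O(1)$ operations.

The last formula gives $U_i(y_i)\ge y_{i+1}$ and $L_i(z_i)\le z_{i+1}$. Every point of $I_{i+1}$ has a predecessor in $I_i$, so also $L_i(y_i)\le y_{i+1}$ and $z_{i+1}\le U_i(z_i)$. Thus $y,z\in X$, and $z_{i+1}-y_{i+1}\le a(z_i-y_i)+2hf_{\max}$. The length bound follows from $y_1=z_1$ and $a\le 1$.
\end{proof}

If $z_i=0$ for some $1<i<n$, then $F=+\infty$ on $X$. From now on we consider only instances with $X\ne\varnothing$ and $F(z)<\infty$.

\section{A weaker condition for an exact convex relaxation}\label{sec:box}
The relaxation of~\cite{CLL} is
\begin{equation}\label{eq:box}
\min\{F(w)\mid y\le w\le z\}.
\end{equation}
It has a unique solution, by strict convexity. Define the reference speeds\footnote{They minimize $\tau(w)+\lambda M\gamma w$ and $\tau(w)+\eta\lambda M\gamma w$, which is how they are characterized in~\cite{CLL}. The closed forms printed there correspond to $\tau(w)=w^{-1/2}$ and are larger by a factor $2^{1/3}$.}
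\[
w^+=\tfrac12(\lambda M\gamma)^{-2/3},\qquad w^-=\tfrac12(\eta\lambda M\gamma)^{-2/3},
\]
which may be $+\infty$, and their projections $u_i^\pm=\min\{\max\{w^\pm,y_i\},z_i\}$. The next lemma uses the single-coordinate variations of~\cite[Lemmas~4.1 and~4.2]{CLL}.

\begin{lem}\label{lem:sign}
Let $w$ solve~\eqref{eq:box}. If $f_i>0$, then $w_i\ge u_i^+$ and $w_{i+1}\le u_{i+1}^+$. If $f_i<0$, then $w_i\le u_i^-$ and $w_{i+1}\ge u_{i+1}^-$.
\end{lem}
\begin{proof}
The inequalities are trivial at the indices $1$ and $n$, where $y$ and $z$ agree. Note that $\varphi'(x)+\kappa(1-a)=h(\tau'(x)+\lambda M\gamma)$ has the sign of $x-w^+$, and that $\varphi'(x)$ has the sign of $x-w^-$.

Let $f_i>0$. If $w_i<u_i^+$, then $w_i<\min\{w^+,z_i\}$. Raising $w_i$ is then allowed, and it changes $F$ at a rate of at most $\varphi'(w_i)+\kappa-\kappa a<0$. If $w_{i+1}>u_{i+1}^+$, then $w_{i+1}>\max\{w^+,y_{i+1}\}$. Lowering $w_{i+1}$ is then allowed, and it changes $F$ at a rate of at most $-\varphi'(w_{i+1})-\kappa+\kappa a<0$. Both cases contradict optimality.

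Let $f_i<0$. Slightly lowering $w_i$, or slightly raising $w_{i+1}$, increases none of the terms $\psi_j$. The first change is allowed and decreases $\varphi(w_i)$ if $w_i>u_i^-$. The second is allowed and decreases $\varphi(w_{i+1})$ if $w_{i+1}<u_{i+1}^-$.
\end{proof}

\begin{thrm}\label{thm:box}
Suppose that
\begin{equation}\label{eq:cond}
u_{i+1}^+\le U_i(u_i^+),\qquad u_{i+1}^-\ge L_i(u_i^-),\qquad i\in\{1,\dots,n-1\}.
\end{equation}
Then the solution of~\eqref{eq:box} lies in $X$ and solves~\eqref{eq:P}. For $\eta=1$ the converse also holds.
\end{thrm}
\begin{proof}
The upper force limit can be violated only if $f_i>0$. In that case Lemma~\ref{lem:sign} gives $w_{i+1}\le u_{i+1}^+\le U_i(u_i^+)\le U_i(w_i)$. The lower limit can be violated only if $f_i<0$, and then $w_{i+1}\ge u_{i+1}^-\ge L_i(u_i^-)\ge L_i(w_i)$. So $w\in X$, and $w$ is optimal because $X\subseteq[y,z]$.

If $\eta=1$, then $\kappa=0$ and~\eqref{eq:box} is separable. Its solution is $u^+=u^-$, which lies in $X$ exactly when~\eqref{eq:cond} holds.
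\end{proof}

\begin{rem}
Assumption~4.3 of~\cite{CLL} implies~\eqref{eq:cond}. It gives $U_i(w^+)>w^+$ whenever $z_i\ge w^+$, and then
\[
U_i(u_i^+)=\max\{U_i(w^+),U_i(y_i)\}\ge\max\{w^+,y_{i+1}\}\ge u_{i+1}^+.
\]
If $z_i<w^+$, then $U_i(u_i^+)=U_i(z_i)\ge z_{i+1}\ge u_{i+1}^+$. It also gives $L_i(w^-)\le w^-$, so
\[
L_i(u_i^-)=\min\{\max\{L_i(w^-),L_i(y_i)\},L_i(z_i)\}\le u_{i+1}^-.
\]
The requirement $h\gamma(1+\lambda P_{\max})<1$ is not needed.
\end{rem}

\section{Instances with no convex reformulation}\label{sec:counter}
The following instances consist of a long level stretch and a ramp that can be climbed only with momentum.

\begin{thrm}\label{thm:counter}
Consider the standard model with $\gamma>0$, $0\le c<\mu$ and any $\eta\in[0,1]$. Suppose that the top speed on a level road is limited by power, that is, the solution $w_e$ of $p\tau(w)=\gamma w+gc$ satisfies $p\tau(w_e)<g\mu$. Let $\bar\alpha\in(0,\pi/2)$ satisfy $\tan\bar\alpha>\mu-c$. Then, for every sufficiently small $h$, there are a road with slopes in $[0,\bar\alpha]$, speed bounds and a weight $\lambda$ for which the set of optimal solutions of~\eqref{eq:P} is disconnected.
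\end{thrm}
\begin{proof}
\textbf{The road.} Write $U^\alpha,C^\alpha$ for the maps on slope $\alpha$. Define $\hat w<w_e$ by $p\tau(\hat w)=g\mu$. Take $h$ so small that
\[
a>hp|\tau'(\hat w)|,\qquad hg(1+c)<a\hat w .
\]
Then Assumption~\ref{ass:step} holds, and each $U^\alpha$ is strictly increasing and $a$-Lipschitz, with $a<1$. It has a single kink, located at or above $\hat w$. It is affine with slope $a$ below the kink, and smooth and convex above it. Moreover, $U^{\bar\alpha}(x)\le x-h\sigma$, where $\sigma=g(\sin\bar\alpha-(\mu-c)\cos\bar\alpha)>0$.

We build the ramp starting from $x=w_e$. As long as $U^{\bar\alpha}(x)>0$, choose $\alpha\le\bar\alpha$ close to $\bar\alpha$ such that $x$ is not the kink of $U^\alpha$ and $0<U^\alpha(x)\le x-h\sigma/2$. Append a step of slope $\alpha$ and replace $x$ by $U^\alpha(x)$. This ends at a value $\bar x>0$ with $U^{\bar\alpha}(\bar x)\le0$. Hence $a\bar x\le hg(1+c)$, and so $\bar x<\hat w$.

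Since $C^0(w_e)<w_e=U^0(w_e)$, we can fix $\winit>w_e$ with
\[
C^0(\winit)<w_e<t_1:=U^0(\winit).
\]
All quantities introduced so far are independent of the large integer $N$ that we now use. The road consists of $N+1$ level steps, the ramp, one step of slope $\alpha_*$, and a last level step. For $1<j<n$ let $\wmin_j=0$ and $\wmax_j=2\winit$. Define a profile $u(t)$ by
\[
u_1=\winit,\quad u_2=t,\quad u_{j+1}=U_j(u_j)\ \ (2\le j\le n-2),\quad u_n=\wfin .
\]
Then $u_j(w_e)\ge u_{n-2}(w_e)=\bar x$ for $j\le n-2$.

For $2\le j\le n-1$ let $m_j=u_j'(w_e)\in(0,a^{j-2}]$, and put $m=m_{n-1}$. This number does not depend on $\alpha_*$, because $\bar x<\hat w$, and it tends to $0$ as $N\to\infty$. Let $x_0=m^{4/5}$. Since $U^0(\bar x)>0\ge U^{\bar\alpha}(\bar x)$, for large $N$ we can choose $\alpha_*\in[0,\bar\alpha]$ with $u_{n-1}(w_e)=x_0$. Finally, set $\wfin=ax_0+hg(\mu-c)/2$. The last force of $u(w_e)$ is then $g(\mu+c)/2\in(0,g\mu)$.

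We have $|u_j(t)-u_j(w_e)|\le a^{j-2}|t-w_e|$. Thus, for large $N$, the profile $u(t)$ is feasible, has positive forces and meets no kink, both for $t\in[w_e,t_1]$ and for $t$ slightly below $w_e$. On this range each $u_j$ is smooth, increasing and convex. Monotonicity of the maps $U_j$ gives, for all $w\in X$,
\begin{equation}\label{eq:sandwich}
w\le u(t_1),\qquad\text{and}\qquad w_{n-1}\ge x_0\ \Longrightarrow\ w\ge u(w_e).
\end{equation}

Put $k=\lambda M\gamma$. Up to a term independent of $w$, $F(w)/h$ equals
\[
E(w)+\kappa\sum_i\max\{-f_i,0\},\qquad E(w)=\sum_{j=2}^{n-1}\big(kw_j+\tau(w_j)\big).
\]
The second term is non-negative and vanishes on the profiles $u(t)$. Let $J(t)=E(u(t))$.

\textbf{A forbidden value.} We claim that, for large $N$, there is no $k\ge0$ with an optimal solution $w$ such that $w_{n-1}=x_0$. Suppose there is one, and let $k_0=|\tau'(\bar x)|$.

If $k\le k_0$, then~\eqref{eq:sandwich} and the convexity of $u_{n-1}$ give
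\[
J(t_1)-E(w)\le\frac{k_0(t_1-w_e)}{1-a}+\tau\big(x_0+m(t_1-w_e)\big)-\tau(x_0).
\]
Since $m/x_0\to0$, the last difference is asymptotic to $-2^{-3/2}(t_1-w_e)m^{-1/5}$. The right-hand side tends to $-\infty$, contradicting optimality.

If $k>k_0$, then $kx+\tau(x)$ increases for $x\ge\bar x$, so $J(w_e)\le E(w)$ by~\eqref{eq:sandwich}. Hence $u(w_e)$ is optimal, $J'(w_e)=0$ and $J''(w_e)\ge0$. Evaluate all $u_j$ at $w_e$ and put $\xi_j=(k+\tau'(u_j))m_j$. Then $\xi_j>0$ for $j\le n-2$, and $\sum_j\xi_j=J'(w_e)=0$. This identity yields
\begin{equation}\label{eq:klarge}
\frac{k}{1-a}\ge k\sum_jm_j\ge m|\tau'(x_0)|=2^{-3/2}m^{-1/5}.
\end{equation}
The ratios $r_j=u_j''/u_j'$ satisfy $r_2=0$ and $r_{j+1}=r_j+m_jU_j''(u_j)/U_j'(u_j)$. So they are non-decreasing, and $r_3>0$ is independent of $N$. Using $\sum_j\xi_j=0$ again,
\begin{align*}
J''(w_e)&=\sum_{j=2}^{n-1}\tau''(u_j)m_j^2-\sum_{j=2}^{n-2}\xi_j(r_{n-1}-r_j)\\
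&\le\frac{\tau''(\bar x)}{1-a^2}+\tau''(x_0)m^2-\big(k+\tau'(w_e)\big)r_3 .
\end{align*}
Here $\tau''(x_0)m^2=3\cdot2^{-5/2}$. By~\eqref{eq:klarge}, $J''(w_e)<0$ once $N$ exceeds a threshold independent of $k$. This proves the claim.

\textbf{The weight.} Fix such an $N$. For $k=0$ the optimal solution is $u(t_1)$, and $u_{n-1}(t_1)>x_0$. Now fix $t$ slightly below $w_e$. For large $k$, every $w\in X$ with $w_{n-1}\ge x_0$ has $E(w)\ge k\sum_{j=2}^{n-1}u_j(w_e)>J(t)$, so it is not optimal.

Consider the set of $k\ge0$ that admit an optimal solution with $w_{n-1}\ge x_0$, and the set of those that admit one with $w_{n-1}\le x_0$. Both are non-empty, and together they cover $[0,\infty)$. Both are closed, since $X$ is compact and $F$ is lower semicontinuous in $(k,w)$ and continuous in $k$. Hence they intersect. For a common value of $k$, the optimal set meets both sides of the hyperplane $w_{n-1}=x_0$ and, by the claim, misses the hyperplane.
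\end{proof}

\begin{rem}
The optimal set of these instances is not a continuous image of the optimal set of any convex problem. In particular, take any convex relaxation of~\eqref{eq:P}, possibly with auxiliary variables. If it has the correct optimal value, then all convex combinations of optimal profiles are optimal for it. The midpoint of two distinct optimal profiles is not in $X$, because $F$ is strictly convex. So the relaxation has either a gap or infeasible optimal solutions.
\end{rem}

\section{Properties of optimal solutions and value functions}\label{sec:prop}
From now on Assumption~\ref{ass:form} also holds, and the constants in $O(\cdot)$ depend only on $q$. Let $H\ge2$ be an upper bound for
\begin{equation}\label{eq:H}
W,\quad h,\quad 1/h,\quad \lambda M,\quad f_{\max},\quad 1/z_2,\ \dots,\ 1/z_{n-1}.
\end{equation}
All terms of $F$ are non-negative, and $F(z)\le3nH^3$. Hence any $w$ with $F(w)\le F(z)$ satisfies
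\[
w_i\ge\omega:=\frac{h^2}{2F(z)^2}\ge\frac1{18n^2H^8},\qquad 1<i<n.
\]
We add these lower bounds to the problem and recompute $y$. This changes neither $z$ nor the optimal solutions, and now $I_i\subseteq[\omega,W]$ for $1<i<n$. We write $\Lambda=(2^nH)^{c_0}$, where $c_0$ is a sufficiently large absolute integer constant.

The value functions are $V_n=0$ on $I_n=\{\wfin\}$ and
\begin{equation}\label{eq:bellman}
V_i(w)=\varphi(w)+\min_{x\in\Gamma_i(w)}\{\psi_i(w,x)+V_{i+1}(x)\},\qquad w\in I_i .
\end{equation}
For $i=1$ the term $\varphi$ is omitted, so that $V_1(\winit)=\min_XF$. We have $0\le V_i\le\Lambda$.

\subsection{A perturbed problem}
The following perturbation is used only in the analysis. Given $\delta\in[0,1]$ and $\theta_2,\dots,\theta_{n-1}\in[0,\delta]$, add $\sum_i\theta_iw_i$ to the objective and replace $U_i,L_i$ by
\[
\hat U_i(w)=U_i(w)+\delta w,\qquad \hat L_i(w)=L_i(w)-\delta(W-w).
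\]
Keep the intervals $I_i$, and let $\hat\Gamma_i(w)=[\hat L_i(w),\hat U_i(w)]\cap I_{i+1}\supseteq\Gamma_i(w)$. Denote the new value functions by $\hat V_i$. They are continuous, since the endpoints of $\hat\Gamma_i$ are.

\begin{lem}\label{lem:stab}
For $w,w'\in I_i$ we have $|\hat V_i(w)-V_i(w')|\le\Lambda(|w-w'|+\delta)$. In particular, taking $\delta=0$, $V_i$ is $\Lambda$-Lipschitz.
\end{lem}
\begin{proof}
Corresponding endpoints of $\hat\Gamma_j(x)$ and $\Gamma_j(x')$ differ by at most $2|x-x'|+\delta W$. Take an optimal continuation in either problem. Build a continuation in the other by choosing, at each step, the admissible value nearest to it. By induction, the two differ by at most $2^n(|w-w'|+\delta W)$ in every coordinate. The bound follows because $|\varphi'|\le h(2\omega)^{-3/2}+H$ on $[\omega,W]$, $\kappa\le H$, and the added terms total at most $n\delta W$.
\end{proof}

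For the rest of this section, fix an integer $\ell\ge n+\log_2H$ and set
\[
\delta=2^{-\ell}/(\Lambda+W).
\]
Then $\log(\Lambda/\delta)=O(\ell)$, and the maps $\hat L_i<C_i<\hat U_i$ are strictly increasing. The numbers $\theta_i$ will be chosen in decreasing order of $i$.

Let $\pi_i(w)$ be the smallest minimizer of $\psi_i(w,\cdot)+\hat V_{i+1}$ on $\hat\Gamma_i(w)$. It depends on $\theta_j$ only for $j>i$. We call the step from $w$ \emph{tight}, with \emph{mode} $T$, if $\pi_i(w)=T(w)$ for some $T\in\{\hat L_i,C_i,\hat U_i\}$. Otherwise we call it \emph{free}. The next lemma is an instance of Topkis' argument~\cite{Topkis}.

\begin{lem}\label{lem:mono}
Each $\pi_i$ is non-decreasing.
\end{lem}
\begin{proof}
Suppose that $w<w'$ and $x=\pi_i(w)>x'=\pi_i(w')$. Monotonicity of $\hat L_i$ and $\hat U_i$ gives $x'\in\hat\Gamma_i(w)$ and $x\in\hat\Gamma_i(w')$. Convexity of $\max\{\cdot,0\}$ and optimality of $x'$ give
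\begin{align*}
\psi_i(w,x')+\psi_i(w',x)&\le\psi_i(w,x)+\psi_i(w',x'),\\
\psi_i(w',x')+\hat V_{i+1}(x')&\le\psi_i(w',x)+\hat V_{i+1}(x).
\end{align*}
Adding these shows that $x'<x$ is also a minimizer for $w$, a contradiction.
\end{proof}

\begin{lem}\label{lem:cells}
For $1<i<n$ there is a set $K_i\subseteq I_i$ of $O(n(R+\ell))$ points, containing $y_i$ and $z_i$, with the following property. Each component $Z$ of $I_i\setminus K_i$, called a \emph{cell}, has a map $T_Z\in\{\hat L_i,C_i,\hat U_i\}$ such that:
\begin{itemize}
\item[i)] every tight step from a point of $Z$ has mode $T_Z$;
\item[ii)] $0<\inf_ZT_Z'\le3$, and $T_Z|_Z$ extends holomorphically to the set $\Omega(Z)=\{\zeta\in\mathbb C\mid\operatorname{dist}(\zeta,Z)<6|Z|\}$, on which
\[
\operatorname{Re}\zeta\ge\omega/2,\qquad|T_Z'(\zeta)|\le(1+1/n)\inf_ZT_Z'.
\]
\end{itemize}
\end{lem}
\begin{proof}
Suppose that the steps from $w<w'$ are both tight and that the mode at $w$ is higher than the mode at $w'$. The three modes are separated by at least $hf_{\min}$ on either side of $C_i$, so
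\[
\pi_i(w)-C_i(w)\ge\pi_i(w')-C_i(w')+hf_{\min}.
\]
By Lemma~\ref{lem:mono}, $w'-w\ge a(w'-w)\ge hf_{\min}$. Thus, on an interval shorter than $hf_{\min}$, the modes occur in increasing order, and two cuts separate them. By Lemma~\ref{lem:bounds}, $O(nR)$ such intervals cover $I_i$. This gives i).

Appendix~\ref{app:cells} shows that $O(n\ell)$ cuts give ii) for all three maps. Both properties pass to subintervals, so we take the union of the two sets of cuts.
\end{proof}

We also put $K_n=I_n$.

\subsection{Routes and their costs}
For $w\in I_i$, consider the trajectory $w_i=w$, $w_{j+1}=\pi_j(w_j)$. Given finite sets $B_j\subseteq I_j$ for $j\ge i$, call two starting points $B$-equivalent if, for each $j\geq i$, their trajectories are at the same point of $B_j$ or in the same component of $I_j\setminus B_j$. By Lemma~\ref{lem:mono}, the sets $\{w\mid w_j<x\}$ and $\{w\mid w_j\le x\}$ are initial segments of $I_i$. Therefore
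\begin{equation}\label{eq:classes}
\text{the $B$-classes are intervals, and there are at most }1+2\sum_j|B_j|.
\end{equation}

Let $1<i\le j<n$. A \emph{route} from $i$ is a sequence of cells $(Z_i,\dots,Z_j)$ visited by some trajectory starting in $I_i$. There are $O(n^2(R+\ell))$ $K$-classes, and each gives at most $n$ routes. So there are $O(n^3(R+\ell))$ routes from $i$.

For a route, set $\Phi_i(w)=w$ and $\Phi_{r+1}=T_{Z_r}\circ\Phi_r$, and let
\[
\Delta=\{w\mid\Phi_r(w)\in Z_r\text{ for }i\le r\le j\}.
\]
This is an open interval, and we discard the route if it is empty. For $s\in\{0,\kappa\}$, define on $\Delta$ the \emph{route cost}
\[
G=\varphi+\sum_{r=i}^{j-1}\big[\psi_r(\Phi_r,\Phi_{r+1})+\varphi(\Phi_{r+1})+\theta_{r+1}\Phi_{r+1}\big]-s\,C_j(\Phi_j).
\]
Neither the routes from $i$ nor their costs depend on $\theta_i$.

Suppose that we follow $\Phi_i(w),\dots,\Phi_j(w)$, move to some $x\in\hat\Gamma_j(\Phi_j(w))$, and then continue optimally. This is admissible for $w\in\Delta$, and its perturbed cost is
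\begin{equation}\label{eq:tail}
\theta_iw+G(w)+sx+\hat V_{j+1}(x),
\end{equation}
where $s=\kappa$ if $x\ge C_j(\Phi_j(w))$ and $s=0$ otherwise.

The following estimate is proved in Appendix~\ref{app:taylor}.

\begin{lem}\label{lem:taylor}
Let $D=\lceil\log_2(\Lambda/\delta)\rceil=O(\ell)$. For each route cost $G$ there is a polynomial $Q$ of degree at most $D$ such that $|G'-Q|\le\delta$ and $|G''-Q'|\le\delta/|\Delta|$ on $\Delta$.
\end{lem}

We can now show that free steps have few possible endpoints.

\begin{lem}\label{lem:landing}
The numbers $\theta_i$ can be chosen so that, for each $i\ge2$, all free steps from $I_{i-1}$ end in a set $S_i\subseteq I_i$ of $O(n^3(R+\ell)\ell)$ points.
\end{lem}
\begin{proof}
Take $S_n=I_n$. Let $i<n$, suppose that $\theta_j$ is fixed for $j>i$, and let $\theta_i$ be arbitrary for now. Let $w=\pi_{i-1}(u)$ be the endpoint of a free step. Along the trajectory of $w$, let $j\ge i$ be the first index at which $w_j\in K_j$ or the step from $w_j$ is free. It exists because $w_n\in K_n$. All earlier steps are tight and start in cells.

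Suppose first that $w_j\in K_j$. The $K$-class of $w$ then determines $j$, the point $w_j$ and the cells visited before it. By Lemma~\ref{lem:cells}, $w_j$ is the image of $w$ under the strictly increasing maps of these cells. So each $K$-class contains at most one such $w$.

Otherwise, $w$ lies in the domain $\Delta$ of a route $(Z_i,\dots,Z_j)$, we have $w_r=\Phi_r(w)$ for $i\le r\le j$, and the steps $i-1$ and $j$ are both free. For $w'$ close to $w$ we still have $w'\in\Delta\cap\hat\Gamma_{i-1}(u)$ and $w_{j+1}\in\hat\Gamma_j(\Phi_j(w'))$, and the forces at these two steps keep their signs. By~\eqref{eq:tail},
\[
\psi_{i-1}(u,w')+\hat V_i(w')\le G(w')+(s'+\theta_i)w'+\text{const}
\]
for a route cost $G$ and some $s'\in\{0,\kappa\}$, with equality at $w'=w$. The left-hand side is minimal at $w$. Hence
\begin{equation}\label{eq:crit}
G'(w)+s'=-\theta_i .
\end{equation}

It remains to choose $\theta_i$ so that these equations have few solutions. Fix $(G,s')$, and let $\nu(\theta_i)$ be the number of solutions of~\eqref{eq:crit} in $\Delta$. The change of variables formula with multiplicities gives
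\[
\int_0^\delta\nu(\theta)\,d\theta=\int_A|G''(w)|\,dw,\qquad A=\{w\in\Delta\mid-\delta\le G'(w)+s'\le0\}.
\]
On $A$, the polynomial $Q$ of Lemma~\ref{lem:taylor} takes values in an interval of length $3\delta$. It has at most $D$ monotone branches, so $\int_A|Q'|\le3D\delta$, and therefore $\int_A|G''|\le(3D+1)\delta$. Thus the mean of $\nu$ on $[0,\delta]$ is at most $3D+1$. Summing over the $O(n^3(R+\ell))$ pairs $(G,s')$, we find a value $\theta_i\in[0,\delta]$ for which all equations~\eqref{eq:crit} together have $O(n^3(R+\ell)\ell)$ solutions.
\end{proof}

We now return to the unperturbed problem.

\begin{prop}\label{prop:approx}
There is an integer $c_*$, depending only on $q$, with the following property. For every integer $\ell\ge n+\log_2H$ and every $1<i<n$, the interval $I_i$ can be partitioned into $O(n^4(R+\ell)\ell)$ intervals, on each of which $V_i$ is within $2^{-\ell}$ of a polynomial of degree less than $c_*\ell$.
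\end{prop}
\begin{proof}
Choose the $\theta_j$ as in Lemma~\ref{lem:landing}, and apply~\eqref{eq:classes} with $B_j=K_j\cup S_j$. This gives $O(n^4(R+\ell)\ell)$ classes. Consider a class with more than one point. Let $j+1$ be the first index at which its trajectories lie in $B_{j+1}$. Then $i\le j<n$, and $x=w_{j+1}$ is the same for the whole class, as is the route $(Z_i,\dots,Z_j)$.

For $i\le r<j$ we have $w_{r+1}\notin S_{r+1}$, so step $r$ is tight. Hence $w_r=\Phi_r(w)$ for $i\le r\le j$. The class is thus contained in $\Delta$, and $\hat V_i$ is given on it by~\eqref{eq:tail} with constant $x$. Since $C_j\circ\Phi_j$ is increasing, the class splits into at most two intervals on which $s$ is constant.

On each of these, $\hat V_i$ is a route cost plus an affine function. Integrating the polynomial of Lemma~\ref{lem:taylor}, we approximate $\hat V_i$ within $\delta W$ by a polynomial of degree at most $D+1$. By Lemma~\ref{lem:stab}, this polynomial is within $(W+\Lambda)\delta=2^{-\ell}$ of $V_i$.
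\end{proof}

\section{A dynamic programming approach}\label{sec:dp}
The algorithm does not compute the partition of Proposition~\ref{prop:approx}. It finds its own partition by bisection, and the proposition bounds the work. We use two published results.
\begin{itemize}
\item Consider a first-order sentence over the reals with a fixed number of variables. Its truth can be decided with a number of arithmetic operations and comparisons polynomial in the length of its Boolean part and in the number and degree of its polynomials, which may have real coefficients~\cite[Theorem~1.1]{Ren}.
\item Suppose that data at the $m$ Chebyshev nodes of an interval have absolute value at most $t$. Then their interpolant of degree less than $m$ has absolute value at most $(1+\frac2\pi\ln m)t\le mt$ on that interval~\cite[Chapter~1]{Riv}.
\end{itemize}

Given $\varepsilon\in(0,1)$, let $\ell\ge n+\log_2H$ be the least integer such that
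\begin{equation}\label{eq:ell}
4n(12c_*\ell)^n2^{-\ell}\le\varepsilon .
\end{equation}
Then $\ell=O\big((n+\log(H/\varepsilon))^2\big)$. Let $m$ be the power of two in $[c_*\ell,2c_*\ell)$. The Chebyshev nodes can then be computed with square roots. Set
\[
e_i=(6m)^{n-i}2^{-\ell},\qquad 2\le i\le n,
\]
so that $2^{-\ell}\le e_i\le\varepsilon/(4n)$.

\subsection{Approximating the value functions}
Algorithm~\ref{alg:dp} computes functions $\tilde V_i$, each given by polynomials on closed intervals that cover $I_i$. At a common endpoint we take the smaller value, so $\tilde V_i$ is lower semicontinuous. Once $\tilde V_{i+1}$ is known, write
\[
Y_i(w)=\varphi(w)+\min_{x\in\Gamma_i(w)}\{\psi_i(w,x)+\tilde V_{i+1}(x)\}.
\]
If $I_i$ is a single point, the interpolant in the algorithm is understood to be a constant.

\begin{algorithm}[ht]
\caption{Approximate value functions}\label{alg:dp}
\begin{algorithmic}[1]
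\State Set $\tilde V_n=0$
\For{$i=n-1,\dots,2$}
\State Set $\mathcal Q=\{I_i\}$
\While{$\mathcal Q\neq\varnothing$}
\State Remove an interval $J$ from $\mathcal Q$
\State Evaluate $Y_i$ within $e_{i+1}$ at the $m$ Chebyshev nodes of $J$\label{line:eval}
\State Let $P$ be the interpolant of these values
\If{$|P-Y_i|\le5me_{i+1}$ on $J$}\label{line:test}
\State Accept $P$ as the piece of $\tilde V_i$ on $J$
\Else
\State Add the two closed halves of $J$ to $\mathcal Q$
\EndIf
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:alg}
For each $i$, Algorithm~\ref{alg:dp} examines $O(n^4(R+\ell)\ell^2)$ intervals, and $|\tilde V_i-V_i|\le e_i$ on $I_i$. The total number of operations is polynomial in $n$, $R$ and $\ell$.
\end{prop}
\begin{proof}
We use backward induction and write $e=e_{i+1}$. By~\eqref{eq:bellman} and the induction hypothesis, $|Y_i-V_i|\le e$. An accepted piece therefore satisfies $|P-V_i|\le5me+e\le e_i$.

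Suppose that $V_i$ is within $2^{-\ell}\le e$ of a polynomial $P_0$ of degree less than $m$ on $J$. Then the computed values are within $3e$ of those of $P_0$, so $|P-P_0|\le3me$ on $J$. Thus $|P-Y_i|\le3me+2e\le5me$, and $J$ is accepted.

It follows that a rejected interval contains an endpoint of the partition of Proposition~\ref{prop:approx}. Each endpoint lies in at most two intervals of a given bisection depth. Also, $V_i$ is $\Lambda$-Lipschitz, so every interval of length at most $2^{-\ell}/\Lambda$ is accepted, with $P_0$ constant. The depth is therefore $O(\ell)$, which gives the stated count.

It remains to implement lines~\ref{line:eval} and~\ref{line:test}. Substitute $w=v^2$ with $v>0$ and clear denominators. The condition $x\in\Gamma_i(w)$, and any comparison of $\varphi(w)+\psi_i(w,x)+\tilde V_{i+1}(x)$ with a polynomial in $w$ of degree less than $m$, become Boolean combinations of polynomial inequalities in $(v,x)$. Their length is polynomial and their degree is $O(m)$. A lower bound on $Y_i$ needs one universal quantifier over $x$, and an upper bound needs one existential quantifier. So line~\ref{line:test} is a sentence in three variables, and~\cite{Ren} applies. Since $Y_i\in[-1,\Lambda+1]$, line~\ref{line:eval} takes $O(\ell)$ such decisions per node, by bisection on the value.
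\end{proof}

\subsection{Building the solution}
Start from $w_1=\winit$. Given $w_i\in I_i$, write $e=e_{i+1}$ and define, on $\Gamma_i(w_i)$,
\[
\Psi=\psi_i(w_i,\cdot)+V_{i+1},\qquad\tilde\Psi=\psi_i(w_i,\cdot)+\tilde V_{i+1}.
\]
By bisection, find $\xi$ with $\min\tilde\Psi\le\xi\le\min\tilde\Psi+e$. Then halve $\Gamma_i(w_i)$ repeatedly, always keeping a closed half that contains a point with $\tilde\Psi\le\xi$. Stop when the length is at most $e/(\kappa+\Lambda)$, and let $w_{i+1}$ be an endpoint of the last interval.

\begin{thrm}\label{thm:main}
Let Assumptions~\ref{ass:step} and~\ref{ass:form} hold, with arbitrary slopes, speed bounds, $\lambda\ge0$ and $\eta\in[0,1]$. Whether~\eqref{eq:P} has a feasible point of finite cost can be decided in $O(n)$ operations. If it has one, let $H\ge2$ bound the quantities~\eqref{eq:H}. Then, for every $\varepsilon\in(0,1)$, the deterministic procedure above returns
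\[
w\in X\qquad\text{with}\qquad F(w)\le\min_XF+\varepsilon,
\]
using a number of operations polynomial in $n$, $R$ and $\log(H/\varepsilon)$. For the standard model~\eqref{eq:standard}, Assumption~2.1 of~\cite{CLL} is the only hypothesis needed.
\end{thrm}
\begin{proof}
The first assertion follows from Lemma~\ref{lem:bounds} and the observation after it. By Proposition~\ref{prop:alg}, Algorithm~\ref{alg:dp} has polynomial cost. Building $w$ takes $O(n\ell)$ further decisions of the same kind. Since $w_{i+1}\in\Gamma_i(w_i)$ for all $i$, we have $w\in X$.

At step $i$, let $x$ be a point of the last interval with $\tilde\Psi(x)\le\xi$. The function $\Psi$ is $(\kappa+\Lambda)$-Lipschitz and $|\Psi-\tilde\Psi|\le e$. Hence
\[
\Psi(w_{i+1})\le\Psi(x)+e\le\xi+2e\le\min\tilde\Psi+3e\le\min\Psi+4e .
\]
By~\eqref{eq:bellman}, this means that
\[
\varphi(w_i)+\psi_i(w_i,w_{i+1})\le V_i(w_i)-V_{i+1}(w_{i+1})+4e_{i+1},
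\]
with $\varphi$ omitted for $i=1$. Summing over $i$ and using $e_{i+1}\le\varepsilon/(4n)$, we obtain $F(w)\le V_1(\winit)+\varepsilon$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The box relaxation of~\cite{CLL} is exact under condition~\eqref{eq:cond}, while on steep roads the problem may have no convex reformulation. In both situations it can be solved globally, with a polynomial dependence on $\log(1/\varepsilon)$. The reason is that optimal trajectories can be chosen not to cross, which leaves only polynomially many relevant sequences of driving modes.

Theorem~\ref{thm:main} is a complexity result in the real-number model. The degree of its polynomial bound is large, and we have not implemented the algorithm. When~\eqref{eq:cond} holds, which can be checked in $O(n)$ operations once $w^\pm$ are known, solving~\eqref{eq:box} remains the practical choice. We leave open whether the dependence on $R$ can be made logarithmic.

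\appendix
\section{Proof of part ii) of Lemma~\ref{lem:cells}}\label{app:cells}
Let $T$ be $\hat L_i$ or $\hat U_i$. On each of its pieces, $T'$ takes values in $[\delta,3]$ and is a linear combination of the powers $w^{k/2}$ with $|k|\le q+2$. So on each piece $T'$ is either constant or takes each value $O(1)$ times.

Cut $I_i$ at the breakpoints of $T$ and at the points $2^k\omega$, $k\ge0$. On the pieces where $T'$ is not constant, also cut wherever $T'=2^k\delta$ for some integer $k\ge0$. This gives $O(\ell)$ intervals $A=[s,t]$ with $t\le2s$ and $\max_AT'\le2\min_AT'$. On each of them, the formula for $T$ is holomorphic in the right half-plane.

We claim that
\begin{equation}\label{eq:growth}
|T'(\zeta)|=O\big(\min_AT'\big)\qquad\text{if }\operatorname{dist}(\zeta,A)\le|A|/2 .
\end{equation}
The class of functions containing $T'$ is invariant under scaling of the variable, so we may assume that $s=1$. Then $\operatorname{Re}\zeta\ge1/2$ and $|\zeta|\le5/2$. Write $T'(\zeta)=\zeta^{-(q+2)/2}P(\sqrt\zeta)$, where $P$ is a polynomial of degree at most $2q+4$. The modulus of the first factor lies between two positive constants. The interval $[1,\sqrt t]$ has length at least $|A|/3$, and $\sqrt\zeta$ is within $|A|/2$ of it. By affine rescaling and the equivalence of norms in finite dimension, a polynomial of bounded degree is bounded, at points within twice the length of an interval, by a constant times its maximum modulus on that interval. This proves~\eqref{eq:growth}.

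Cauchy's estimate now gives $|T''(\zeta)|\le c_1\min_AT'/|A|$ whenever $\operatorname{dist}(\zeta,A)\le|A|/4$, with $c_1$ depending only on $q$. Divide $A$ into $c_2n$ equal parts, where $c_2\ge\max\{24,7c_1\}$ is an integer constant. For each part $Z$, the convex set $\Omega(Z)$ lies within $|A|/4$ of $A$. In particular, $\operatorname{Re}\zeta\ge3s/4\ge\omega/2$ on it. For $\zeta\in\Omega(Z)$ and $x\in Z$,
\[
|T'(\zeta)-T'(x)|\le7|Z|\,\frac{c_1\min_AT'}{|A|}\le\frac{T'(x)}{n}.
\]
This is ii) for $T$, with $O(n\ell)$ cuts. We take the cuts for both $\hat L_i$ and $\hat U_i$. The derivative bounds for $C_i$ are immediate, since $C_i'=a\in(0,1]$.\qed

\section{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}
Let $\bar w$ be the midpoint of $\Delta$, and let $\mathbb D$ be the open complex disc with center $\bar w$ and radius $2|\Delta|$. Put $\rho_i=1$ and $\rho_{r+1}=\rho_r\inf_{Z_r}T_{Z_r}'$. Since $\Phi_r(\Delta)\subseteq Z_r$, we have $|Z_r|\ge\rho_r|\Delta|$.

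We show by induction on $r\in\{i,\dots,j\}$ that $\Phi_r$ extends holomorphically to $\mathbb D$, with
\[
|\Phi_r'|\le(1+1/n)^{r-i}\rho_r<3\rho_r .
\]
This is clear for $r=i$. If it holds for $r$, then on $\mathbb D$
\[
|\Phi_r(\zeta)-\Phi_r(\bar w)|<6\rho_r|\Delta|\le6|Z_r|,
\]
so $\Phi_r(\mathbb D)\subseteq\Omega(Z_r)$. Lemma~\ref{lem:cells} and the chain rule then give the statement for $r+1$.

In particular, $\operatorname{Re}\Phi_r\ge\omega/2$ and $|\Phi_r'|\le3^{n+1}$ on $\mathbb D$. On the half-plane $\operatorname{Re}\zeta\ge\omega/2$, the function $\varphi$ is holomorphic and $|\varphi'|\le h\omega^{-3/2}+H$. On $\Delta$, the term $\psi_r(\Phi_r,\Phi_{r+1})$ equals $\kappa(\Phi_{r+1}-C_r(\Phi_r))$ if $T_{Z_r}=\hat U_r$, and it vanishes otherwise. Hence $G$ extends holomorphically to $\mathbb D$, with $|G'|\le\Lambda$.

Let $Q$ be the Taylor polynomial of $G'$ of degree $D$ at $\bar w$. The $k$-th Taylor coefficient of $G'$ has modulus at most $\Lambda(2|\Delta|)^{-k}$, and $|w-\bar w|\le|\Delta|/2$ on $\Delta$. Therefore, on $\Delta$,
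\begin{gather*}
|G'-Q|\le\Lambda\sum_{k>D}4^{-k}\le\Lambda2^{-D}\le\delta,\\
|G''-Q'|\le\frac{2\Lambda}{|\Delta|}\sum_{k>D}k\,4^{-k}\le\frac{\Lambda2^{-D}}{|\Delta|}\le\frac{\delta}{|\Delta|}.
\end{gather*}
These are the two required bounds.\qed

\end{document}
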